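\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\hat{\mathcal{S}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}

\title{Network Topologies for Which the Total Power Region of Current-Limited Inverters Is Always Convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverters operate under tight current limits, and they are often dispatched in groups that share a network. For a single inverter on an infinite bus, the achievable values of any two of active power, reactive power and squared voltage are known to form a convex set.

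In this paper, we determine when convexity survives for the total power of a group. We consider any number of inverters in balanced steady state, constrained only by their individual current limits and connected to one infinite bus by lossy linear lines and shunts. The region of total active and reactive power is convex for all parameter values if and only if inverters feed every block of the network graph at no more than three buses, and feed the chain of blocks between the grid and each shunt at no more than two. The bus on the grid side is not counted. In that case, linear matrix inequalities describe the region exactly. On any topology, the same description holds when the coupling between inverters is at most $1/4$ of the open-circuit voltage, and $1/4$ is optimal. For pairs that include the squared voltage of a common bus with no shunt beyond it, four buses per block guarantee convexity and five do not.
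\end{abstract}

\section{Introduction}
Solar plants, wind farms and battery sites consist of many inverters that reach the grid through a shared network. Each inverter tolerates very little current above its rating, while the system operator usually sends one power or voltage command to the whole site. Choosing a command that the site can follow requires knowing the set of outputs that it can produce.

For one inverter this set is well understood. Streitmatter, Joswig-Jones and Zhang~\cite{SJZ25} proved that, behind an $RL$ branch, the feasible region of any two of $P$, $Q$ and $V^2$ is convex, and they described it by linear matrix inequalities (LMIs). In~\cite{SJZ26} they extended this to an arbitrary equivalent impedance, and showed that equilibria exist when several inverters each optimize their own outputs. Both convexity theorems concern a single current in a disk. With several inverters, the currents range over a product of disks and the network couples them quadratically.

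Other results on hidden convexity address different questions. The work on injection regions and optimal power flow in~\cite{ZT,LTZ,Low} is mainly about Pareto fronts and optimal solutions under voltage constraints. Polyak's principle~\cite{Polyak} gives convex images of small Euclidean balls, but not of products of disks. Strong duality with two complex quadratic constraints~\cite{BE} identifies the convex hull of the region of two inverters.

In this paper, we characterize the topologies whose total $(P,Q)$ region is convex for every choice of impedances, ratings and grid voltage. The model is a balanced, lossy, linear network with one infinite bus, and current limits are the only constraints. The convex class contains every radial network without shunts and every bank of parallel inverters with $LCL$ filters, whatever the number of inverters. It does not contain a ring of four inverters, or a radial line of three inverters that ends in a load. We also find the sharp coupling level below which all topologies have convex regions, and a sharp bound on the blocks for regions involving the voltage at a common bus with no shunt beyond it.

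\section{Model and Problem Formulation}\label{sec:model}
\subsection{Network Model}
We work in balanced steady state and write $\mathrm{dq}$ quantities as complex numbers. The network is a connected graph $G$ of buses and lines. Bus $0$ is the grid and has fixed voltage $E>0$. Each of the $N$ inverters is another bus, of degree one, and its only line is called its \emph{filter}. Any bus that is not an inverter may carry a \emph{shunt}, that is, an impedance to ground such as a load or a damped filter capacitor.

The \emph{topology} is $G$ together with the positions of the grid, the inverters and the shunts. The \emph{parameters} are $E$, the current limits $I_k>0$, and the impedances of the lines and shunts. Every impedance has a positive real part and an arbitrary imaginary part. We call it $RL$ if its imaginary part is also positive.

The vector of inverter currents must lie in
\[
\cI=\{x\in\mathbb{C}^N : |x_k|\le I_k \text{ for all } k\}.
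\]
The circuit equations have a unique solution, and the inverter voltages are $\be+Zx$, where $\be$ is the vector of open-circuit voltages. By reciprocity, $Z=Z^T$.

\subsection{Network Output}
Omitting the factor $3/2$, the total power produced at the inverter terminals is
\begin{equation}\label{eq:S}
S(x)=P+jQ=x^*\be+x^*Zx .
\end{equation}
A \emph{common bus} is a bus $c$ that lies on every path from an inverter to the grid. Another bus is \emph{beyond} $c$ if all its paths to the grid meet $c$. Our third output is $V^2=|V_c|^2$. If $N=1$, the inverter itself is a common bus, and we recover the outputs of~\cite{SJZ25,SJZ26}.

\subsection{Feasible Operating Regions}
For a chosen pair of outputs, the feasible region $\cS\subset\mathbb{R}^2$ is the image of $\cI$. To relax it, let
\[
\cW=\left\{(X,u):\begin{bmatrix}X&u\\u^*&1\end{bmatrix}\succeq0,\ X_{kk}\le I_k^2\text{ for all }k\right\},
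\]
with $X$ Hermitian. In each output, replace $xx^*$ by $X$ in the quadratic term and $x$ by $u$ in the linear term. For example, \eqref{eq:S} becomes $u^*\be+\Tr(ZX)$. The resulting image $\hS$ of $\cW$ is convex and contains $\cS$. When $\cS=\hS$, minimizing a convex function of the two outputs, such as the distance to a setpoint, is a convex problem with LMI constraints.

\section{Geometry of the Feasible Region}\label{sec:geometry}
A \emph{block} of $G$ is a bridge or a maximal $2$-connected subgraph. The \emph{chain} $U_s$ of a bus $s$ is the union of the blocks whose lines are used by a path from $0$ to $s$. It does not depend on the path. The chain of a shunt is the chain of its bus.

Let $H$ be a connected union of blocks. Deleting the lines of $H$ leaves one component for each bus of $H$, and we say that the members of this component \emph{attach} to $H$ at that bus. A \emph{port} of $H$ is a bus at which some inverter attaches and the grid does not. Our main result is the following.

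\begin{thm}\label{thm:main}
For any topology, the following are equivalent.
\begin{enumerate}
\item[(i)] Every block has at most three ports, and the chain of every shunt has at most two ports.
\item[(ii)] For all parameters, the $(P,Q)$ region equals $\hS$.
\item[(iii)] For all parameters with $RL$ impedances, the $(P,Q)$ region is convex.
\end{enumerate}
\end{thm}

Condition (i) holds for every network with $N\le2$. Without shunts, it holds whenever $N\le 3$, and for any $N$ if no block has more than four buses. This includes all radial networks without shunts. It also holds for any number of inverters whose $LCL$ filters meet at one bus behind a grid impedance, since the chain of a filter capacitor has at most two ports.

The next two theorems cover the voltage and the topologies that violate (i).

\begin{thm}\label{thm:voltage}
Let $c$ be a common bus with no shunt beyond it. If every block has at most four ports, then the $(P,V^2)$ and $(Q,V^2)$ regions equal their relaxations $\hS$ and are convex. There is an $RL$ network without shunts, with at most five ports per block, for which neither region is convex.
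\end{thm}

\begin{thm}\label{thm:quarter}
On any topology, the $(P,Q)$ region equals $\hS$ and is convex if
\begin{equation}\label{eq:quarter}
\sum_{l\ne k}|Z_{kl}|\,I_l\le\tfrac14|\be_k|\quad\text{for all }k.
\end{equation}
If $1/4$ is replaced by any larger constant, convexity can fail, even for four inverters in an $RL$ network without shunts.
\end{thm}

For a single inverter, with $c$ at its terminal, all of these hypotheses hold automatically.

\subsection{Proof of Theorem~\ref{thm:main}}
Clearly (ii) implies (iii). To show that (i) implies (ii), we replace each shunt-free part of the network by one equivalent inverter (Lemma~\ref{lem:flat}). We then show that the relaxation is exact for the system that remains (Lemmas~\ref{lem:dual} and~\ref{lem:star}).

The first lemma uses the rank reduction of Barvinok~\cite{Barvinok} and Pataki~\cite{Pataki}. As in Troeng's work on structured singular values~\cite{Troeng}, a real matrix of rank two suffices to produce one complex vector. Gluing planar pieces, and relating convexity to excluded minors, are ideas from distance geometry~\cite{BC,SG}. We reduce the rank one block at a time and rescale a subtree to compensate, so the count of constraints does not grow with $N$.

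\begin{lemma}\label{lem:flat}
Consider a network without shunts, in which the inverter voltages relative to a root bus are $Zx$. Let $\pi:\mathbb{C}\to\mathbb{R}^m$ be real-linear, with $m\in\{1,2\}$. Suppose that, with the root in the role of the grid, every block has at most $5-m$ ports. Then for every Hermitian $X\succeq0$ there is a vector $x$ with
\begin{gather*}
|x_k|^2\le X_{kk}\ \text{ for all }k,\qquad |\one^Tx|^2=\one^TX\one,\\
\pi(x^*Zx)=\pi(\Tr(ZX)).
\end{gather*}
\end{lemma}

\begin{proof}
\emph{Step 1: a tree.} The current entering a block $B$ at a port is the sum of the inverter currents that attach there. Collect these sums in a vector $y_B$. Relative to the bus of $B$ nearest the root, the port voltages are $Z_By_B$, with $Z_B$ symmetric. Adding voltage differences along paths gives $x^*Zx=\sum_By_B^*Z_By_B$.

Arrange the blocks that have ports in a rooted tree whose leaves are the inverters, giving each block one child per port. Where several blocks hang from the same bus, combine them through auxiliary nodes with two children each. For an internal node $\nu$, let $A_\nu$ be the $0$--$1$ matrix for which $A_\nu x$ lists the total currents below the children of $\nu$. With $Z_\nu=0$ at auxiliary nodes,
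\[
Z=\textstyle\sum_\nu A_\nu^TZ_\nu A_\nu ,
\]
and no node has more than $5-m$ children.

Consider real matrices $W_\nu\succeq0$, indexed by the children of $\nu$ and of size $1\times1$ at the leaves. Write $s_\nu=\one^TW_\nu\one$. Call the family \emph{consistent} if $(W_\nu)_{\mu\mu}=s_\mu$ whenever $\mu$ is a child of $\nu$. Its \emph{value} is $h=\sum_\nu\Tr(Z_\nu W_\nu)$, summed over internal nodes. We start from the consistent family $W_\nu=A_\nu(\re X)A_\nu^T$, with $X_{kk}$ at leaf $k$. Its value is $\Tr(ZX)$, because $Z$ is symmetric and $\im X$ is antisymmetric.

\emph{Step 2: reducing the ranks.} Suppose that $W_\nu$ has rank at least three and that $\nu$ has $n$ children. Pick a child $\mu$ with $s_\mu>0$, and let $h_\mu$ be the contribution of its subtree to $h$. The real symmetric matrices $\Delta$ whose range lies in that of $W_\nu$ form a space of dimension at least six. The conditions
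\begin{gather*}
\Delta_{\mu'\mu'}=0\ \ (\mu'\ne\mu),\qquad \one^T\Delta\one=0,\\
\pi\big(\Tr(Z_\nu\Delta)+\Delta_{\mu\mu}h_\mu/s_\mu\big)=0
\end{gather*}
are $n+m\le5$ homogeneous real equations. They have a solution $\Delta\neq0$, and we choose its sign so that $\Delta_{\mu\mu}\le0$. Then $\Tr\Delta\le0$, so $\Delta$ has a negative eigenvalue. Hence there is a largest $t>0$ with $W_\nu+t\Delta\succeq0$, and this matrix has smaller rank than $W_\nu$.

Replace $W_\nu$ by $W_\nu+t\Delta$, and multiply all matrices in the subtree of $\mu$ by $1+t\Delta_{\mu\mu}/s_\mu\in[0,1]$. The family stays consistent, and both $\pi(h)$ and $s_{\rm root}$ are unchanged. No leaf entry increases, and the sum of the ranks decreases. After finitely many steps, all ranks are at most two.

\emph{Step 3: recovering currents.} Each $W_\nu$ is now the Gram matrix of vectors in the plane, so $W_\nu=\re(yy^*)$ for a complex vector $y$ with $|\one^Ty|^2=s_\nu$. Give the root a current of modulus $\sqrt{s_{\rm root}}$. Going down the tree, rotate each $y$ so that $\one^Ty$ is the current already given to $\nu$, and give its entries to the children. The leaf currents $x$ then satisfy $x^*Zx=h$ and have the required properties.
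\end{proof}

The second lemma concerns \eqref{eq:S} for arbitrary data. It deduces convexity from a nondegenerate maximizer in every direction, an idea familiar from joint numerical ranges~\cite{GJK}.

\begin{lemma}\label{lem:dual}
Let $Z\in\mathbb{C}^{n\times n}$ be symmetric and let $\be\in\mathbb{C}^n$. For the output \eqref{eq:S}, we have $\cS=\hS$ in each of the following cases:
\begin{enumerate}
\item[(a)] $n\le2$;
\item[(b)] $\be=\eta\alpha$ and $Z-\rho\alpha\alpha^T$ is diagonal, for some $\eta,\rho\in\mathbb{C}$ and $\alpha\in\mathbb{C}^n$;
\item[(c)] condition \eqref{eq:quarter} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
The equality $\cS=\hS$ passes to limits of the data $(Z,\be)$: fix $(X,u)$, and take a convergent subsequence of the currents that realize its outputs. So we may perturb the data. In (a), we assume that the entries of $\be$ are linearly independent over $\mathbb{R}$. In (b), we assume that $\eta$, $\rho$ and all $\alpha_k$ are nonzero, and that $\alpha_k/\alpha_l\notin\mathbb{R}$ for $k\ne l$. In (c), we assume strict inequalities.

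Fix $\omega\in\mathbb{C}$ with $|\omega|=1$. Put $b=\bar\omega\be$, and let $M=\re(\bar\omega Z)$, taken entrywise. The component of the relaxed output in direction $\omega$ is $\Tr(MX)+\re(u^*b)$. We maximize it over the compact set $\cW$.

The current limits hold strictly at $(0,0)$. By Lagrange duality, there is a diagonal $\Lambda\succeq0$ such that, with $D=\Lambda-M$, every maximizer also maximizes
\[
-\Tr\big(D(X-uu^*)\big)-u^*Du+\re(u^*b)
\]
subject only to $X\succeq uu^*$. It follows that
\begin{equation}\label{eq:kkt}
D\succeq0,\qquad D(X-uu^*)=0,\qquad 2Du=b.
\end{equation}

We claim that the real matrix $D$ is nonsingular. Suppose that $Dd=0$ for a real $d\ne0$. Then \eqref{eq:kkt} gives $d^T\be=0$, which is impossible in case (a).

In case (b), it gives $\alpha^Td=0$, so $d$ has two nonzero entries $d_k,d_l$. Write $D=\Gamma-\re(\bar\omega\rho\alpha\alpha^T)$ with $\Gamma$ diagonal. Then $\Gamma d=0$, so $\Gamma_{kk}=\Gamma_{ll}=0$. Since $\alpha_k$ and $\alpha_l$ span $\mathbb{C}$ over $\mathbb{R}$, some real $v$ supported on $\{k,l\}$ has $\bar\omega\rho(\alpha^Tv)^2=1$. But then $v^TDv=-1$, contrary to $D\succeq0$.

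In case (c), we use $|u_l|\le I_l$ and $|D_{kl}|\le|Z_{kl}|$ for $l\neq k$. Row $k$ of $2Du=b$ gives
\[
D_{kk}I_k\ge\tfrac12|\be_k|-\sum_{l\ne k}|Z_{kl}|I_l>\sum_{l\ne k}|D_{kl}|I_l .
\]
So $D\diag(I_1,\dots,I_n)$ is strictly diagonally dominant, and the claim follows.

By \eqref{eq:kkt}, the maximizer is unique and has $X=uu^*$, with $u=u(\omega)\in\cI$. Uniqueness and compactness make $u(\omega)$ continuous in $\omega$. Suppose that $s\in\hS\setminus\cS$, viewed as a complex number. The loop $\gamma(\omega)=S(u(\omega))-s$ avoids zero, and $\re(\bar\omega\gamma(\omega))\ge0$ by maximality. Therefore $(1-t)\gamma(\omega)+t\omega\ne0$ for $t\in[0,1]$, and $\gamma$ winds once around zero. On the other hand, $S(tu(\omega))-s$ contracts $\gamma$ to a point without meeting zero, because $tu(\omega)\in\cI$. This contradiction proves the lemma.
\end{proof}

Let the \emph{core} $K$ be the union of bus $0$ and the chains of all shunts. An \emph{entry bus} is a bus at which some inverter attaches to $K$.

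\begin{lemma}\label{lem:star}
Suppose that the chain of every shunt has at most two ports, and that a component of $G-0$ contains at least three entry buses. Then there is a bus $c\neq0$ such that each component of $G-c$ contains at most one of these entry buses, and the component of the grid contains none.
\end{lemma}

\begin{proof}
For each of these entry buses $r$, the chain $U_r$ is contained in the chain of a shunt. Inverters at different ports of $U_r$ attach to the larger chain at different ports. So $U_r$ has at most two ports.

Form the tree whose nodes are the buses and the blocks, with each block joined to its buses, and root it at $0$. Let $\nu$ be the lowest common ancestor of the given entry buses. They lie in one component of $G-0$, so $\nu\ne0$.

Suppose that two of them, $r$ and $r'$, lie in the subtree of the same child of $\nu$. Name them so that $r$ is not an ancestor of $r'$. A third, $r''$, lies outside this subtree. Then $r$ attaches to $U_r$ at itself, and $r'$ attaches at another bus of the subtree. The bus $r''$ attaches at $\nu$ if $\nu$ is a bus, and at another child of $\nu$ if $\nu$ is a block. This gives $U_r$ three ports, which is impossible.

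Hence each child subtree of $\nu$ contains at most one of the entry buses. If $\nu$ were a block, they would again give $U_r$ three ports. So $\nu$ is a bus, and we take $c=\nu$.
\end{proof}

\begin{proof}[Proof that (i) implies (ii)]
The part of $G$ that attaches to $K$ at an entry bus $t$ is a network with root $t$. It has no shunts, since a shunt at $t$ is counted in the core. Let $Z^{(t)}$ be its impedance matrix, $x^{(t)}$ its inverter currents, and $y_t=\one^Tx^{(t)}$. Write $y=Ax$. If the voltages of the entry buses are $\be^K+Z^Ky$, then
\[
S(x)=y^*\be^K+y^*Z^Ky+\textstyle\sum_t x^{(t)*}Z^{(t)}x^{(t)}.
\]

Take $(X,u)\in\cW$, and let $X^{(t)}$ be the corresponding diagonal blocks of $X$. Put $\sigma_t=\one^TX^{(t)}\one$ and $h_t=\Tr(Z^{(t)}X^{(t)})$. Lemma~\ref{lem:flat}, with $\pi=(\re,\im)$, gives feasible currents $\hat x^{(t)}$ with $|\one^T\hat x^{(t)}|^2=\sigma_t$ and $\hat x^{(t)*}Z^{(t)}\hat x^{(t)}=h_t$.

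If $\sigma_t=0$, then row $t$ of $AXA^T$ and entry $t$ of $Au$ vanish. We fix $x^{(t)}=\hat x^{(t)}$, which contributes exactly $h_t$, and drop $t$. If $\sigma_t>0$, we use $x^{(t)}=\xi\hat x^{(t)}$ with $|\xi|\le1$. This produces any $y_t$ with $|y_t|^2\le\sigma_t$, and contributes $(h_t/\sigma_t)|y_t|^2$.

We can therefore realize every output of the reduced system with data
\[
\big(Z^K+\diag(h_t/\sigma_t),\ \be^K\big)
\]
and limits $\sqrt{\sigma_t}$. The pair $(AXA^T,Au)$ is feasible for the relaxation of this system, and has the same output as $(X,u)$ apart from the dropped constants. It remains to show that this relaxation is exact.

Since the grid voltage is fixed, the reduced system splits into independent groups, one for each component of $G-0$ and one for bus $0$. Both $\cS$ and $\hS$ are Minkowski sums over the groups. Lemma~\ref{lem:dual}(a) covers the groups with at most two entry buses.

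For a larger group, take $c$ from Lemma~\ref{lem:star}. By linearity, each entry bus of the group has $V_t=\alpha_tV_c+\zeta_ty_t$ for some constants $\alpha_t,\zeta_t$. If $\rho$ is the driving-point impedance at $c$, the transfer impedance from $c$ to $t$ is $\rho\alpha_t$. Reciprocity then gives $V_c=\eta+\rho\alpha^Ty$, where $\eta$ is the open-circuit voltage at $c$. So Lemma~\ref{lem:dual}(b) applies.
\end{proof}

\begin{proof}[Proof that (iii) implies (i)]
Property (iii) is preserved when we delete a shunt, delete a line without disconnecting $G$, contract a line other than a filter, or turn an inverter into an ordinary bus. Indeed, each operation is a limit in which one admittance, impedance or current limit tends to zero. The circuit equations remain uniquely solvable in the limit. So the regions converge in the Hausdorff metric, and a limit of convex sets is convex.

We use two standard facts about a $2$-connected graph $H$. First, if at least four vertices are marked, then $H$ can be contracted to a $2$-connected graph on the marked vertices, without merging any two of them. To see this, let $v$ be unmarked. It has a neighbor $w$ that is not a cut vertex of $H-v$: if $H-v$ has cut vertices, take an end block of $H-v$, in which $v$ must have a neighbor other than the cut vertex. Then $H-\{v,w\}$ is connected, so contracting $vw$ preserves $2$-connectivity. Now repeat.

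Second, if $H$ has at least four vertices, it has a cycle of length at least four. On four vertices this cycle is spanning. On five vertices, $H$ contains a spanning $C_5$ or $K_{2,3}$, because without a $5$-cycle the fifth vertex is adjacent to two opposite vertices of a $4$-cycle.

Suppose that a block has at least four ports. Delete all shunts, keep one inverter at each of four ports, and contract all lines outside the block except their filters. Mark the four ports and the grid. The two facts reduce the block to $C_5$ or $K_{2,3}$, with the grid at one bus and an inverter attached to each of the others. Sections~\ref{ex:ring} and~\ref{ex:k23} show that these topologies violate (iii).

Suppose instead that a shunt at bus $s$ has a chain with at least three ports. Keep only this shunt and one inverter at each of three ports, and contract the lines outside the chain except the three filters. Add a fictitious edge from $0$ to $s$, which makes the chain $2$-connected. Mark $0$, $s$ and the three ports, and apply the first fact. The fictitious edge is never contracted, since both its ends are marked.

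If five vertices remain, contract $s$ into a neighbor other than $0$, along an edge of a spanning $C_5$ or $K_{2,3}$. In all cases we obtain a spanning cycle $0,1,2,3$, with inverters attached to $1,2,3$ and the shunt at one of these buses. If the shunt is at $2$, all four edges of the cycle are real lines. Otherwise we may assume that it is at $3$, and the path $0,1,2,3$ consists of real lines. After deleting the other lines among these buses, we have one of the two topologies of Section~\ref{ex:shunt}. Both violate (iii).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:voltage} and~\ref{thm:quarter}}
\begin{proof}[Proof of Theorem~\ref{thm:voltage}]
By Th\'evenin's theorem, $V_c=\eta+\rho\one^Tx$ for some constants $\eta,\rho$. Also $S=V_c\,\overline{\one^Tx}+x^*Z'x$, where $Z'$ belongs to the shunt-free network beyond $c$. Let $\pi=\re$ for the pair $(P,V^2)$, and $\pi=\im$ for $(Q,V^2)$.

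Take $(X,u)\in\cW$, and put $y=\one^Tu$ and $\sigma=\one^TX\one\ge|y|^2$. The relaxed output is $s_0+By+q$, where $s_0=(0,|\eta|^2)$, the map $B:\mathbb{C}\to\mathbb{R}^2$ is real-linear, and
\[
q=\big(\pi(\rho\sigma+\Tr(Z'X)),\ |\rho|^2\sigma\big).
\]
Let $\hat x$ be given by Lemma~\ref{lem:flat} with $m=1$. For $|\xi|\le1$, the currents $\xi\hat x$ are feasible and have output $s_0+B(\xi\one^T\hat x)+|\xi|^2q$. So it suffices to find $t\in[0,1]$ and $y'\in\mathbb{C}$ with
\[
|y'|^2=t\sigma,\qquad By'+tq=By+q.
\]
This is the single-inverter problem, and we argue much as in~\cite[Lemma 1]{SJZ25}. If $B$ is singular, take $t=1$ and move from $y$ along $\ker B$ until the modulus is $\sqrt\sigma$. Otherwise, let $y'(t)=y+(1-t)B^{-1}q$. The function $|y'(t)|^2-t\sigma$ is nonnegative at $0$ and nonpositive at $1$, so it has a zero in $[0,1]$. The example with five ports is in Section~\ref{ex:voltage}.
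\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quarter}]
The first assertion is Lemma~\ref{lem:dual}(c). The second is proved in Section~\ref{ex:quarter}.
\end{proof}

\section{Case Study}\label{sec:case}
We now give the nonconvex networks used above. All computations are exact. In each case a linear function attains its maximum over the region at exactly two points, which rules out convexity. The parameters are chosen to make the calculations simple, and are not meant to be typical. We name each inverter after the bus to which its filter is connected.

\subsection{A Ring of Five Buses}\label{ex:ring}
Take the ring $0,1,2,3,4$. Line $23$ has impedance $1+6j$, the other four lines have $1+j$, and the filters have $4+j$. Let $I_k=1$ and $E=2/\sqrt5$. Put $p=x_1+x_2$ and $q=x_3+x_4$.

With line $23$ open, the voltage across it is $(1+j)(p-q+x_2-x_3)$. The loop impedance is $5+10j$, and $(1+j)^2/(5+10j)=(4+2j)/25$. Closing the line therefore gives
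\begin{align*}
S={}&E(\bar p+\bar q)+(1+j)\big(|p|^2+|q|^2+|x_2|^2+|x_3|^2\big)\\
&+(4+j)\|x\|^2-\tfrac{4+2j}{25}\,|p-q+x_2-x_3|^2 .
\end{align*}
With $w=(1+2j)/\sqrt5$, we obtain
\begin{align*}
P-2Q={}&2-|p-w|^2-|q-w|^2\\
&+2|x_1|^2+|x_2|^2+|x_3|^2+2|x_4|^2 .
\end{align*}
The maximizers are the currents with all $|x_k|=1$ and $p=q=w$. Thus $x_2$ and $x_3$ independently take the values $w\exp(\pm j\pi/3)$, and $|x_2-x_3|^2\in\{0,3\}$. The two outputs are $(20.8,\,6.4)$ and $(20.32,\,6.16)$.

\subsection{The Mesh $K_{2,3}$}\label{ex:k23}
Let buses $a$ and $b$ each be joined to buses $1,2,3$. By symmetry, we may assume that the grid is at $r=a$ or at $r=2$. Let $x_t$ be the current injected at bus $t$, including the grid current $x_r$, so that the five currents sum to zero. Set
\[
(\beta_1,\beta_2,\beta_3)=\tfrac1{20}(-3,5,-1),\qquad \alpha_i=\beta_i+\tfrac j{10}.
\]
Give line $ai$ the impedance $3(1+j)(\frac12-\alpha_i)$, and line $ib$ the impedance $3(1+j)(\frac12+\alpha_i)$. These are $RL$ because $|\arg(\frac12\pm\alpha_i)|<\pi/4$. The filters have impedance $1+2j$.

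Put $y=x_1+x_2+x_3$ and $g=\frac12(x_a-x_b)+\sum_i\beta_ix_i$. Kirchhoff's laws give $V_a-V_b=(1+j)(g+jy/10)$ and
\[
V_i=\tfrac12(V_a+V_b)+\alpha_i(V_a-V_b)+3(1+j)(\tfrac14-\alpha_i^2)x_i .
\]
Consequently,
\begin{align}
S={}&(1+j)\Big[|g|^2-\tfrac{|y|^2}{100}+\tfrac j5\re(g\bar y)+3\sum_i(\tfrac14-\alpha_i^2)|x_i|^2\Big]\notag\\
&-E\bar x_r+(1+2j)\sum_{t\ne r}|x_t|^2 .\label{eq:k23}
\end{align}
Let $v=x_1-x_2+2x_3$. Expanding, and using $x_a+x_b=-y$, we find
\begin{align*}
20\re(g\bar y)={}&10|x_b|^2-10|x_a|^2-|v|^2\\
&-2|x_1|^2+6|x_2|^2+3|x_3|^2 .
\end{align*}
Hence, up to a constant,
\[
50(Q-P)=\sum_{t\ne r}(50+\lambda_t)|x_t|^2-|v|^2+\lambda_r|x_r-w|^2,
\]
where $(\lambda_a,\lambda_b,\lambda_1,\lambda_2,\lambda_3)=(-10,10,7,-9,6)$ and $w=25E(1+j)/|\lambda_r|$. Note that $\lambda_r<0$ for both positions of the grid.

Let $m_1=m_3=1$, $m_2=\sqrt5$ and $m_a=m_b=\sqrt{13/2}$. Choose the limits $I_t=m_t$ for $t\neq r$, and choose $E$ so that $|w|=m_r$. All terms are maximal exactly when $v=0$, $x_r=w$ and $|x_t|=m_t$ for all $t$. Up to a common rotation and conjugation, the solutions are
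\[
(x_1,x_2,x_3)=(1,\,1+2j,\,j),\qquad x_a-x_b=\pm j(2+3j).
\]
They give $20g=-28+29j$ and $20g=32-11j$. So $|g|^2$ takes two different values on the maximizers, while every other term of \eqref{eq:k23} is constant on them. There are exactly two maximizing outputs.

\subsection{Three Inverters and One Shunt}\label{ex:shunt}
First take the path $0,1,2,3$ with a shunt at bus $3$. Lines $01$ and $23$ have impedance $4+2j$, while line $12$ and the shunt have $2+4j$. Voltage division gives
\begin{gather*}
\be=\tfrac E{12}(9+j,\ 6,\ 3+j)^T,\\
Z_{12}=2+j,\quad Z_{23}=1+2j,\quad Z_{13}=\tfrac56(1+j).
\end{gather*}
For this network, let $f(P+jQ)=Q-P$ and
\[
D=\begin{bmatrix}1&1&0\\1&2&-1\\0&-1&1\end{bmatrix},\qquad d=\begin{bmatrix}1\\-1\\-1\end{bmatrix}.
\]

Next take the ring $0,1,2,3$ with a shunt $2+2j$ at bus $2$. Lines $01$ and $23$ have impedance $1+3j$, while lines $12$ and $30$ have $3+j$. Then
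\begin{gather*}
\be=\tfrac E8(6-j,\ 4,\ 6+j)^T,\\
Z_{12}=\tfrac{1+3j}4,\quad Z_{23}=\tfrac{3+j}4,\quad Z_{13}=\tfrac5{16}(1+j).
\end{gather*}
For this network, let $f(P+jQ)=2P-18Q$ and
\[
D=\begin{bmatrix}34&13&5\\13&16/3&3\\5&3&4\end{bmatrix},\qquad d=\begin{bmatrix}1\\-3\\1\end{bmatrix}.
\]

In both cases $Dd=0$, and the principal submatrix of $D$ on $\{1,3\}$ is positive definite. So $D\succeq0$ and $d$ spans its kernel. Moreover, $d^T\be=0$ and $D_{kl}=-f(Z_{kl})$ for $k\ne l$. The filters affect only the diagonal of $Z$, and $f$ takes every real value on $RL$ impedances. We can therefore choose the filters so that $[f(Z_{kl})]=\diag(1,1,0)-D$.

Write $f(s)=\re(\bar\omega s)$. Since $d^T\be=0$, there is an $x^0$ with $2Dx^0=\bar\omega\be$. Up to a constant,
\[
f(S(x))=|x_1|^2+|x_2|^2-(x-x^0)^*D(x-x^0).
\]
For $x=x^0+wd$ with $w\in\mathbb{C}$, we have $|x_k|=|d_k|\,|w-c_k|$, where $c_k=-x^0_k/d_k$. The points $c_1,c_2,c_3$ are not collinear. Otherwise $Dx^0$, and hence $\be$, would be a complex multiple of a real vector.

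Choose $I_1$ and $I_2$ so that the circles $|x_1|=I_1$ and $|x_2|=I_2$ in the $w$-plane meet at exactly two points. Choose $I_3$ large enough that both points are feasible. They are then the only maximizers. They are mirror images in the line through $c_1$ and $c_2$, so they have different values of $|x_3|$. If their outputs coincide, add to the third filter an $RL$ impedance on which $f$ vanishes. This keeps the maximizers and separates their outputs.

\subsection{Voltage Regions with Five Ports}\label{ex:voltage}
Let $J=\one\one^T\in\mathbb{R}^{5\times5}$, $v_1=(1,-1,0,0,-1)^T$ and $v_2=(0,0,1,-1,-1)^T$. Define
\[
R=\Id+J-\epsilon(v_1v_1^T+v_2v_2^T).
\]
For small $\epsilon>0$, $R^{-1}$ is close to $\Id-J/6$, so it has negative off-diagonal entries and positive row sums. Thus $(1+j)R$ is the impedance matrix of a complete $RL$ network on six buses, relative to one of them, $c$. Join $c$ to the grid by a line of impedance $1+j$. Attach an inverter with filter $1+j$ and limit $1$ to each of the other five buses.

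In the limit $E=0$, we have $V^2=2|\one^Tx|^2$ and
\[
P=Q=V^2+2\|x\|^2-\epsilon|v_1^Tx|^2-\epsilon|v_2^Tx|^2 .
\]
So $P-V^2$ is maximal exactly when all $|x_k|=1$ and $x_1-x_2=x_3-x_4=x_5$. Then $x_1+x_2$ and $x_3+x_4$ independently take the values $\pm j\sqrt3\,x_5$, and $V^2\in\{2,26\}$. Both regions are nonconvex at $E=0$. Since a limit of convex regions is convex, they are nonconvex for all small $E>0$.

\subsection{Coupling Just Above $1/4$}\label{ex:quarter}
Take the orthonormal vectors
\begin{gather*}
h_0=\tfrac12(1,1,1,1)^T,\qquad h_1=\tfrac12(1,1,-1,-1)^T,\\
h_2=\tfrac12(1,-1,1,-1)^T.
\end{gather*}
For $0<\delta<1/2$, let
\[
R=\delta\,\Id+(1-\delta)h_0h_0^T+(1-2\delta)h_1h_1^T .
\]
Then $R^{-1}=\delta^{-1}\Id-a_0h_0h_0^T-a_1h_1h_1^T$, where $a_0=\delta^{-1}-1$ and $a_1=\delta^{-1}-(1-\delta)^{-1}$. Since $a_0>a_1>0$, its off-diagonal entries are negative. Its row sums are $1$.

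Put $z=\exp(j(\frac\pi2-\delta))$ and $\omega=\exp(j(2\delta-\frac\pi2))$. The matrix $zR$ is the impedance matrix of a complete $RL$ network on the grid and four other buses. The line admittances depend continuously on this matrix, so the same is true of $zR+j\epsilon\omega h_2h_2^T$ for small $\epsilon>0$. We use the latter network, with filters $\exp(j\delta)$ and limits $1$.

Let $\chi=\cos3\delta$, $E=2\chi(1-\delta)^2$ and $w=2(1-\delta)\bar\omega$. Up to a constant,
\begin{align*}
\re(\bar\omega S)={}&(\sin\delta-\delta\chi)\|x\|^2-\chi(1-2\delta)|h_1^Tx|^2\\
&-\chi(1-\delta)|h_0^Tx-w|^2 .
\end{align*}
Here $\sin\delta>\delta\cos\delta>\delta\chi>0$. The maximizers are therefore the currents with all $|x_k|=1$ and $x_1+x_2=x_3+x_4=w$. On them, $|h_2^Tx|^2$ takes the two values $0$ and $4-|w|^2>0$, and all other terms of $S$ are constant. So the region is nonconvex.

As $\delta,\epsilon\to0$, we have $\sum_{l\ne k}|Z_{kl}|I_l\to1/2$ and $|\be_k|=E\to2$. The ratio in \eqref{eq:quarter} thus tends to $1/4$.

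\section{Conclusion}
In this paper, we characterized the topologies of lossy linear networks with one infinite bus for which the total $(P,Q)$ region of current-limited inverters is always convex. The criterion counts ports in the network graph, and whenever it holds the region has an exact LMI description. We also gave a sharp coupling bound for arbitrary topologies, and a sharp port bound for the voltage at a common bus with no shunt beyond it. Voltage constraints, unbalanced operation and a full classification for the voltage regions are left for future work.

\end{document}
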